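\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\title{On the Limit of the Last Iterate of Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

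\begin{document}
\maketitle

\begin{abstract}
SGD with Momentum (SGDM) based on Follow-The-Regularized-Leader (FTRL) combines increasing momentum with shrinking toward the initial point $\bx_1$. With stepsizes $c/\sqrt{t}$, the objective value of its last iterate converges at the optimal rate. This leaves open where the iterate itself goes. We show that the answer depends on the shape of the solution set $K$. With exact subgradients, the iterates converge on every convex Lipschitz function with solution set $K$ \emph{if and only if} $K$ has nonempty interior or is an affine subspace. The limit is then the point of $K$ closest to $\bx_1$. Convergence can fail for a maximum of four affine functions in the plane. Next, we add isotropic noise of variance $\sigma^2$, for example Gaussian or Laplace. If $K$ has nonempty interior, we prove that the last iterate converges in total variation to the Gaussian $\mathcal{N}(\bx_1,\frac{2}{3}c^2\sigma^2 I)$ \emph{conditioned on $K$}. This requires no smoothness of the function or of the boundary of $K$. For the unregularized hinge loss on separable data, the algorithm therefore finds the maximum-margin classifier without added noise, and samples from a Gaussian posterior with it.
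\end{abstract}

\section{Introduction}

Many objectives in machine learning have more than one minimizer. For example, the hinge loss on separable data vanishes on a whole polyhedron, whose points can make very different predictions on new data. On such problems a convergence rate describes only part of what an algorithm does. One would also like to know which minimizer it returns.

\citet{LiLO22} showed that constant momentum does not remove the logarithmic factor from the last iterate of Stochastic Gradient Descent (SGD). As a remedy, they analyzed FTRL-based SGDM. With uniform weights and anytime stepsizes, its updates are
\begin{equation}
\label{eq:sgdm}
\bm_t=\frac{t-1}{t}\bm_{t-1}+\frac1t\bg_t,\qquad
\bx_{t+1}=\frac{t}{t+1}\bx_t+\frac{1}{t+1}\bx_1-\frac{c\,t}{(t+1)^{3/2}}\bm_t,
\end{equation}
where $\bg_t$ is a stochastic subgradient at $\bx_t$ and $c>0$. They proved that $\E f(\bx_T)-f^\star=O(1/\sqrt T)$ for convex Lipschitz $f$.

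In this paper, we ask \emph{where the last iterate of \eqref{eq:sgdm} goes}. The shrinking suggests the minimizer closest to $\bx_1$. However, the shrinking acts as a regularizer of strength $1/\sqrt t$, which is exactly the order of the optimization error. So, neither the noise nor the oscillations across the kinks of $f$ are negligible next to it. Indeed, we begin with a counterexample. Even with exact subgradients, the momentum can store energy in oscillations across the solution set and release it along that set, infinitely often.

The counterexample needs a solution set that is lower dimensional and has a relative boundary. We prove that this is the only obstruction. For every other solution set, the iterates converge to the minimizer closest to $\bx_1$, and this remains true for stochastic subgradients in the interpolation regime.

Our main result concerns noise that does not vanish on the solution set. If the noise is isotropic and the solution set has nonempty interior, the iterates come back arbitrarily close to every minimizer. Yet their law converges, and the limit is a Gaussian centered at $\bx_1$ and conditioned on the solution set. It does not depend on the values of $f$ elsewhere. In other words, the schedule that makes the last iterate optimal also makes it an asymptotically exact sampler.

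Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:set} lists the assumptions. The counterexample is in Section~\ref{sec:neg} and the limit theorems are in Section~\ref{sec:pos}. Section~\ref{sec:conc} states what remains open.

\section{Related Work}
\label{sec:rel}

\textbf{Last Iterate Rates}
Algorithm \eqref{eq:sgdm} is the stochastic form of the double averaging method of \citet{NesterovS15}. It is also the online-to-batch conversion of \citet{Cutkosky19} applied to dual averaging \citep{Nesterov09}. Our Lemma~\ref{lem:energy} is the one-step inequality behind these analyses and that of \citet{LiLO22}, with two negative terms retained. For plain SGD, the usual stepsizes lose a factor $\ln T$ \citep{HarveyLPR19}, and the best anytime stepsizes lose $\sqrt{\ln T}$ \citep{KornowskiS26}. \citet{BerettaCCP26} determine the effect of the dimension for constant stepsizes. All these rates are for function values. We know of no earlier result on the limit of the iterates of \eqref{eq:sgdm} when the minimizer is not unique.

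\textbf{Convergence of the Iterates}
For smooth convex functions, the iterates are known to converge for the stochastic heavy ball method with suitable parameters \citep{SebbouhGD21} and for Nesterov's method \citep{JangR25,BotFN25}. These results do not identify the limit. Vanishing Tikhonov regularization is a classical way to select the minimum norm solution. It has been combined with inertia \citep{AttouchCR18} and with SGD \citep{KassingWD25}, for smooth functions and sufficiently slow decay of the regularization. Here, the function can be nonsmooth and the regularization decays as fast as the stepsize.

\textbf{Implicit Bias}
Gradient descent converges in direction to the maximum-margin classifier for losses with exponential tails \citep{SoudryHNGS18}. For the hinge loss, \citet{MolitorNW21} reach this classifier by running a full-batch subgradient method on a sequence of regularized problems. Corollary~\ref{cor:hinge} shows that \eqref{eq:sgdm} does so unmodified, with one example per step.

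\textbf{Limit Laws}
\citet{MandtHB17} interpret SGD with constant stepsize as approximate Bayesian inference under a quadratic approximation. \citet{LiWA22} derive a limiting diffusion along a smooth manifold of minimizers. Closest to Theorem~\ref{thm:noise} are Langevin algorithms for sampling on convex bodies, which use projections \citep{BubeckEL18} or smooth penalties \citep{GurbuzbalabanHZ24} and are tuned to a target accuracy. We obtain an exact limit from a single run, with an arbitrary convex Lipschitz function in the role of the penalty. One half of our proof follows the Lyapunov and controllability approach to ergodicity of \citet{MattinglySH02}, with the contraction argument of \citet{HairerM11}.

Table~\ref{tab:results} summarizes our results.

\begin{table}[t]
\caption{Limit of $\bx_T$ for convex Lipschitz functions with solution set $K$. Here $\bx^\dagger$ is the projection of $\bx_1$ onto $K$ and $\mathcal{N}=\mathcal{N}(\bx_1,\frac23c^2\sigma^2I)$.}
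\label{tab:results}
\centering
\begin{tabular}{c|c|c}
\hline\hline
Solution set & No added noise & Isotropic noise\\
\hline
Nonempty interior & $\bx^\dagger$ (Theorem~\ref{thm:proj}) & $\mathcal{N}$ conditioned on $K$ (Theorem~\ref{thm:noise})\\
Affine subspace & $\bx^\dagger$ (Theorem~\ref{thm:proj}) & $\mathcal{N}$ projected onto $K$ (Theorem~\ref{thm:noise})\\
Any other & May not exist (Theorem~\ref{thm:neg}) & Open\\
\hline
\end{tabular}
\end{table}

\section{Problem Set-up}
\label{sec:set}

\paragraph{Notation}
Vectors are bold and $\|\cdot\|$ is the Euclidean norm. For a signed measure, $\|\cdot\|_1$ is the total variation norm, and we identify a measure with its density. We write $\E_t$ for the expectation given everything before the $t$-th oracle call, and $\delta_t=\sqrt{t+1}-\sqrt t$. The constant $C$ can change from line to line. It may depend on the problem, but never on time.

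\paragraph{Setting}
We minimize $f(\bx)=\E_\zeta f(\bx,\zeta)$ over $\R^d$, where each $f(\cdot,\zeta)$ is convex and $G$-Lipschitz. The set $K$ of minimizers of $f$ is nonempty, $f^\star$ is the minimum, and $\bx^\dagger$ is the Euclidean projection of $\bx_1$ onto $K$. The oracle returns
\[
\bg_t=\bh_t+\bxi_t,\qquad \bh_t=\bh(t,\bx_t,\zeta_t)\in\partial f(\bx_t,\zeta_t),
\]
where the $\zeta_t$ are i.i.d.\ and $\bh$ is any measurable selection. We use the equivalent form of \eqref{eq:sgdm} given by
\begin{equation}
\label{eq:ftrl}
\bw_t=\bx_1-\frac{c}{\sqrt t}\sum_{i=1}^{t-1}\bg_i,\qquad \bx_t=\frac1t\sum_{i=1}^t\bw_i~.
\end{equation}
Each result uses some of the following assumptions.
\begin{itemize}
\setlength\itemsep{0em}
\item \textbf{(H1)} interpolation: every point of $K$ minimizes every $f(\cdot,\zeta)$.
\item \textbf{(H2)} no added noise: $\bxi_t=0$.
\item \textbf{(H2')} isotropic noise: the $\bxi_t$ are i.i.d.\ and independent of the $\zeta_t$. They have mean zero, covariance $\sigma^2I$ with $\sigma>0$, and a finite third moment. For some $J$ and all $\ba\in\R^d$, $\KL(\bxi_t+\ba\,\|\,\bxi_t)\le J\|\ba\|^2$.
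\item \textbf{(H3)} sharpness: $f(\bx)-f^\star\ge\mu\dist(\bx,K)$ for some $\mu>0$ and all $\bx$.
\end{itemize}
Exact subgradients of any convex Lipschitz function with a minimizer satisfy \textbf{(H1)} and \textbf{(H2)}. Noise with i.i.d.\ centered Gaussian or Laplace coordinates satisfies \textbf{(H2')}. Polyhedral functions satisfy \textbf{(H3)} \citep{Hoffman52}.

\section{Non-Convergence of FTRL-based SGDM}
\label{sec:neg}

We first show that the iterates need not converge, even without noise. Let $D=1/100$, let $A$ be a large constant, and define on $\R^2$
\[
\phi(s,y)=\max\{\,|y|,\ 2y-s,\ D-A(s+D)\,\}~.
\]
Its minimizers form the half-line $\{s\ge0,\ y=0\}$. We take $c=1$ and $\bx_1=(-D,0)$.

The third piece is used only once, to throw the iterate far along the half-line. The shrinking then pulls it back to the endpoint. Meanwhile, the subgradients at $y=0$ build up an oscillation in $y$, and the second piece converts this oscillation into a new throw. The mechanism is reminiscent of Fermi acceleration by an oscillating wall \citep{Ulam61}.

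Write $\bx_t=(s_t,y_t)$, $(S_t,Y_t)=t\bx_t$ and $(N_t,Z_t)=\sqrt t\,\bw_t$. Then \eqref{eq:ftrl} becomes
\begin{equation}
\label{eq:plane}
(N_{t+1},Z_{t+1})=(N_t-D\delta_t,Z_t)-\bg_t,\qquad
(S_{t+1},Y_{t+1})=(S_t,Y_t)+\frac{(N_{t+1},Z_{t+1})}{\sqrt{t+1}}~.
\end{equation}
We call step $t$ \emph{free} if $\bg_t$ is a subgradient of $(s,y)\mapsto|y|$ at $\bx_t$. Under free steps the two coordinates evolve independently. A free step uses a subgradient of $\phi$ whenever
\begin{equation}
\label{eq:legal}
S_t\ge\max\{Y_t,0\}~.
\end{equation}

\begin{claim}
\label{clm:arch}
Let $Y_t=0$ and let $m\ge1$ be an integer with $m^2\le t$. There is $e\in[0,\frac14]$ such that, if $Z_{t+1}=\frac{m-1}{2}-e$ and the next $m-1$ steps are free, then
\[
0<Y_{t+j}\le\frac{m^2}{8\sqrt t}\ \text{ for }0<j<m,\qquad Y_{t+m}=0,\qquad Z_{t+m}=-\frac{m-1}{2}-e~.
\]
\end{claim}
\begin{proof}
Let $z$ be the mean of $j=0,\dots,m-1$ with weights $(t+1+j)^{-1/2}$, and let $e=\frac{m-1}{2}-z$. The weights decrease and their ratios are at most $1+\frac{m}{2t}$, so $0\le e\le\frac m2\cdot\frac{m}{2t}\le\frac14$. For $m\ge2$, the increments $(z-j)/\sqrt{t+1+j}$ change sign once, from positive to negative, and sum to zero. Hence their proper partial sums are positive, and by induction they are the values of $Y$. Finally, $\sum_{j\ge0}(z-j)_+\le\frac12(z+\frac12)^2\le m^2/8$.
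\end{proof}

We call this piece of trajectory a positive \emph{arch} of length $m$, and its mirror image a negative arch. An arch of length one keeps $Y=Z=0$. When $Y_t=0$, a free step can change $Z$ by any amount in $[-1,1]$. So, an arch can be followed by one of the opposite sign whose length differs by at most one.

\begin{theorem}[Non-convergence]
\label{thm:neg}
Let $K\subset\R^d$ be a nonempty closed convex set that has empty interior and is not an affine subspace. For all $c,G>0$, there are a convex $G$-Lipschitz function $f$ with solution set $K$, a point $\bx_1$, and subgradients $\bg_t\in\partial f(\bx_t)$ such that the iterates of \eqref{eq:sgdm} do not converge.
\end{theorem}

The function values in this example still converge at the rate $O(1/\sqrt T)$. Note also that no choice of $c$ repairs the failure.

\begin{proof}
We first treat $\phi$. Call a time $b$ a \emph{launch} with speed $N=N_b$ if
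\[
Y_b=0,\qquad 0\le S_b\le N,\qquad D\sqrt b\le5N,\qquad 0\le-Z_b\le2\min\{N,D\sqrt b\}~.
\]
With $\bg_1=(-A,0)\in\partial\phi(\bx_1)$, time $2$ is a launch with speed $A-D\sqrt2$. We show that a launch with large enough speed can be continued to a launch with larger speed. Below, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform over launches.

\emph{The first coordinate.} Under free steps after time $b$, we have $N_t=N-D(\sqrt t-\sqrt b)$. Comparing the sum in \eqref{eq:plane} with an integral gives
\[
S_t=\frac{N^2-N_t^2}{D}+O(N)~.
\]
So, $S$ rises while $N_t\ge0$ and then falls. At the top, $t\le36N^2/D^2$ and $N_t=O(1)$, hence $s_t\ge D/40$. Let $a$ be the last time with $S_a\ge0$. From $S_{a+1}<0\le S_a$ we get
\begin{equation}
\label{eq:arrival}
0\le S_a\le D,\qquad N_a=-N+O(1),\qquad 2N-O(1)\le D\sqrt a\le7N+O(1)~.
\end{equation}
The rise and the fall each last more than $100N^2$ steps.

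\emph{The second coordinate.} We claim that, for any $\nu\in[3,\frac72]$, there are free steps at times $b,\dots,a$ that satisfy \eqref{eq:legal} and give $Y_a=0$ and $Z_{a+1}=\nu N$. Choose positive integers $n,n'$ with $|\frac{n-1}{2}+Z_b|\le\frac14$ and $|\frac{n'-1}{2}-\nu N|\le\frac14$. Then $n\le4N+2$, $n^2\le b$, $n'\le7N+2$ and $n'^2\le a/100$.

From time $b$, use alternating arches of lengths $n,n-1,\dots,1$, the first one negative. Then use arches of length one. Finish with alternating arches of lengths $1,2,\dots,n'$, the last one negative and ending at time $a$. The first group lies within the rise of $S$. The last group lies within its fall and after time $0.99a$. By Claim~\ref{clm:arch}, all the junctions are possible, including those at $b$ and at $a$.

Condition \eqref{eq:legal} holds whenever $Y_t\le0$, in particular on the arches of lengths $n$ and $n'$. On the rest of the first group and on the rest of the last group we have, respectively,
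\[
S_t\ge S_{b+n}\ge\frac{n(N-1)}{\sqrt{2b}}\ge\frac{n^2}{8\sqrt b}\ge Y_t,\qquad
S_t\ge S_{a-n'}\ge(1-o(1))\frac{n'N}{\sqrt a}\ge\frac{n'^2}{8\sqrt{0.99a}}\ge Y_t~.
\]

\emph{The collision.} From time $a+1$, run \eqref{eq:plane} with subgradients of $\psi(s,y)=\max\{y,2y-s\}$, up to time $b'=a+\lfloor13N/4\rfloor$. We have $Y_{a+1}>0>S_{a+1}$, and the subgradient is $(-1,2)$ as long as $Y_t>S_t$. Since $Z_t-N_t$ is strictly decreasing, after the first time with $Y_t\le S_t$ we always have $Y_t<S_t$, and the subgradient is $(0,1)$.

Put $t=a+\theta N$, and measure $(S,Y)$ in units of $N^2/\sqrt a$ and $(N_t,Z_t)$ in units of $N$. By \eqref{eq:arrival}, we have $t/a=1+o(1)$, and $S_a$ and the terms $D\delta_t$ contribute $o(1)$. Summing \eqref{eq:plane} shows that, up to $o(1)$ uniformly in $\nu$ and in the subgradients, $S$ and $Y$ equal
\[
-\theta+\tfrac12\theta^2-\tfrac12(\theta-\theta_\nu)_+^2
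\qquad\text{and}\qquad
\nu\theta-\theta^2+\tfrac12(\theta-\theta_\nu)_+^2,
\qquad \theta_\nu=\tfrac23(\nu+1),
\]
while $N_t$ and $Z_t$ equal their derivatives. At $\theta=13/4$, the second expression is negative for $\nu=3$ and positive for $\nu=\frac72$. Each step is an upper semicontinuous set-valued map with nonempty compact convex values, so it maps connected sets to connected sets. Hence, some $\nu\in[3,\frac72]$ and some choice of subgradients give $Y_{b'}=0$. We fix this choice.

Since $Z_t$ is strictly decreasing, $Y_t>0$ for $a<t<b'$. Also, $s_t=o(1)$ there. Thus $\psi(\bx_t)=\phi(\bx_t)$, and since $\psi\le\phi$, we have used subgradients of $\phi$. At $\theta=13/4$, the first expression lies in $[1.8,2]$, and the two derivatives lie in $[\frac53,2]$ and $[-\frac{35}{12},-\frac{11}{4}]$. So, for large $N$,
\[
0\le S_{b'}\le 3N^2/\sqrt a,\qquad N_{b'}\ge1.6N,\qquad 0\le-Z_{b'}\le3N~.
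\]
By \eqref{eq:arrival}, $b'$ is a launch. For large $A$ we therefore get infinitely many launches. Between two of them, $s_t$ exceeds $D/40$ and then drops to $s_a\le D/a$. Hence, $s_t$ does not converge. The sequence $\bx_t$ is bounded, by \eqref{eq:moments} below.

\emph{General $K$.} Take $\bu$ in the relative interior of $K$ and a nearest point $\bz$ of the relative boundary, which is nonempty because $K$ is not affine. Let $r=\|\bu-\bz\|$ and $\be_1=(\bu-\bz)/r$. Within the affine hull of $K$, a supporting hyperplane of $K$ at $\bz$ also supports the ball of radius $r$ around $\bu$. So, $\langle\be_1,\bx-\bz\rangle\ge0$ on $K$. Let $\be_2$ be a unit vector orthogonal to the affine hull, and set
\[
f(\bx)=\frac1c\max\left\{\lambda^2\phi\left(\frac{\langle\be_1,\bx-\bz\rangle}{\lambda},\frac{\langle\be_2,\bx-\bz\rangle}{\lambda}\right),\ \frac\lambda4\dist(\bx,K)\right\}.
\]
Its solution set is $K$. Take $\lambda>0$ so small that $f$ is $G$-Lipschitz and $\lambda s_t\le r$ for all $t$. The point $\bz+\lambda(s_t\be_1+y_t\be_2)$ is at distance at most $\lambda(|y_t|+(-s_t)_+)\le4\lambda\phi(s_t,y_t)$ from $K$. So, the first term attains the maximum at these points, and they form a run of \eqref{eq:ftrl} on $f$.
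\end{proof}

\section{Limits of FTRL-based SGDM}
\label{sec:pos}

We now turn to the solution sets not covered by Theorem~\ref{thm:neg}. For all of them, the limit exists and is explicit.

\subsection{The Limit in the Interpolation Regime}

\begin{theorem}
\label{thm:proj}
Assume \textbf{(H1)} and \textbf{(H2)}. Suppose that $K$ has nonempty interior, or that $K$ is an affine subspace, or that every $f(\cdot,\zeta)$ has an $L$-Lipschitz gradient. Then $\bx_T\to\bx^\dagger$ almost surely. If $K$ has nonempty interior and \textbf{(H3)} holds, then
\[
\E\|\bx_T-\bx^\dagger\|^2=O\left(\frac{\ln T}{\sqrt T}\right),\qquad \E f(\bx_T)-f^\star=O\left(\frac{\ln T}{T}\right).
\]
\end{theorem}

The second rate is the one that \citet{LiLO22} obtain under interpolation for smooth losses with AdaGrad stepsizes. Here it holds for a class of nonsmooth losses, without adaptive stepsizes. Combining Theorems~\ref{thm:neg} and~\ref{thm:proj} gives a characterization.

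\begin{cor}
\label{cor:iff}
Let $K\subset\R^d$ be nonempty, closed and convex. The iterates of \eqref{eq:sgdm} converge for every convex Lipschitz $f$ with solution set $K$, every $\bx_1$ and every choice of exact subgradients if and only if $K$ has nonempty interior or is an affine subspace.
\end{cor}

The limit $\bx^\dagger$ is a consequence of the shrinking. For example, on $f(x)=(1-x)_+$ with $x_1=0$, SGD stays forever at the first point $x>1$ that it reaches.

\subsection{The Limit Law under Noise}

\begin{theorem}[Limit law]
\label{thm:noise}
Assume \textbf{(H1)} and \textbf{(H2')}. If $K$ has nonempty interior, then the law of $\bx_T$ converges in total variation to the probability measure $\pi_K$ with density proportional to
\[
\mathbf{1}_K(\bx)\exp\left(-\frac{3\|\bx-\bx_1\|^2}{4c^2\sigma^2}\right).
\]
Under \textbf{(H3)}, the distance is $O(T^{-\kappa})$ for some $\kappa>0$ that depends on the problem. If instead $K$ is an affine subspace, then $\bx_T$ converges in distribution to the projection onto $K$ of $\mathcal{N}(\bx_1,\frac23c^2\sigma^2I)$.
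\end{theorem}

In particular, when $K$ has nonempty interior, the last iterate is an \emph{exact} minimizer with probability tending to one. Still, a single run never settles.

\begin{cor}
\label{cor:cluster}
Assume \textbf{(H1)} and \textbf{(H2')}, and let $K$ have nonempty interior. Almost surely, the set of cluster points of $(\bx_t)$ is exactly $K$.
\end{cor}

The hinge loss on separable data satisfies \textbf{(H1)} and \textbf{(H3)}, and its solution set has nonempty interior. So, we have the following special case.

\begin{cor}
\label{cor:hinge}
Let $(\bz_i,y_i)_{i=1}^n$ be examples such that $K=\{\bx: y_i\langle\bz_i,\bx\rangle\ge1\ \forall i\}$ is nonempty. Run \eqref{eq:sgdm} from $\bx_1=0$ on $f(\bx)=\frac1n\sum_i(1-y_i\langle\bz_i,\bx\rangle)_+$, with one uniformly sampled example per step and any $c>0$. Under \textbf{(H2)}, $\bx_T$ converges almost surely to the hard-margin support vector machine. Under \textbf{(H2')}, its law converges at a polynomial rate to $\mathcal{N}(0,\frac23c^2\sigma^2I)$ conditioned on $K$.
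\end{cor}

The following heuristic, which the proofs do not use, explains the constant $\frac23$. Let $\bx_1=0$, $c=1$ and $\bv=\bw-\bx$. In the time $\ln t$, the updates resemble
\[
\dot{\bx}=\bv,\qquad \dot{\bv}=-\tfrac32\bv-\tfrac12\bx-\sqrt t\,\nabla f(\bx)+\sigma\cdot\text{white noise}~.
\]
This is a Langevin equation at temperature $\sigma^2/3$ in the potential $\|\bx\|^2/4+\sqrt t f(\bx)$, whose second term becomes a hard wall around $K$. Theorem~\ref{thm:neg} shows that such a description can be misleading, because the discrete steps can create energy at the kinks. Hence, we work directly with the discrete updates.

\subsection{Proofs}

By translating and replacing $(f,\bxi_t)$ with $(cf,c\bxi_t)$, we can assume $\bx_1=0$ and $c=1$. Let $F=f-f^\star$ and $\rho_t=\sqrt{t/(t+1)}$. The updates are
\begin{equation}
\label{eq:step}
\bw_{t+1}=\rho_t\left(\bw_t-\frac{\bg_t}{\sqrt t}\right),\qquad \bx_{t+1}=\frac{t\bx_t+\bw_{t+1}}{t+1}~.
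\end{equation}
Let $\bar{\bh}_t=\E_t\bh_t\in\partial f(\bx_t)$. For $\bu\in K$, define
\[
V_t=\|\bw_t-\bu\|^2+\frac{2(t-1)}{\sqrt t}F(\bx_{t-1}),\qquad
\Delta_t=\langle\bar{\bh}_t,\bx_t-\bu\rangle-F(\bx_t)\ge0~.
\]
Here $V_1=\|\bu\|^2$. For $t\ge2$ we regard $V_t$ as a function of the state $(\bx_t,\bw_t)$, through $(t-1)\bx_{t-1}=t\bx_t-\bw_t$.

\begin{lemma}
\label{lem:energy}
For any vector $\bg_t$ in \eqref{eq:step},
\[
\sqrt{t+1}\,V_{t+1}\le\sqrt t\,V_t-2\Delta_t-2\langle\bg_t-\bar{\bh}_t,\bw_t-\bu\rangle+\frac{\|\bg_t\|^2}{\sqrt t}+\delta_t\left(\|\bu\|^2-\|\bw_{t+1}\|^2\right).
\]
\end{lemma}
\begin{proof}
Let $\by=\bw_t-\bg_t/\sqrt t$. The identity $\|\rho\by-\bu\|^2=\rho\|\by-\bu\|^2+(1-\rho)(\|\bu\|^2-\rho\|\by\|^2)$ gives
\[
\sqrt{t+1}\,\|\bw_{t+1}-\bu\|^2\le\sqrt t\,\|\by-\bu\|^2+\delta_t\left(\|\bu\|^2-\|\bw_{t+1}\|^2\right).
\]
Expand $\|\by-\bu\|^2$. Since $\bw_t-\bx_t=(t-1)(\bx_t-\bx_{t-1})$, convexity gives $\langle\bar{\bh}_t,\bw_t-\bu\rangle\ge\Delta_t+tF(\bx_t)-(t-1)F(\bx_{t-1})$.
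\end{proof}

Set $C_0=6(G^2+d\sigma^2)+\|\bu\|^2$, with $\sigma=0$ under \textbf{(H2)}. Using $1/\sqrt t\le3\delta_t$, we get
\begin{equation}
\label{eq:drift}
\E_t\sqrt{t+1}\,V_{t+1}\le\sqrt t\,V_t-2\Delta_t+C_0\delta_t~.
\end{equation}
Summing over $t$ yields
\begin{equation}
\label{eq:moments}
\E V_t\le C_0,\qquad \E F(\bx_t)\le\frac{C}{\sqrt t},\qquad \sum_{t\le T}\E\langle\bar{\bh}_t,\bx_t-\bu\rangle\le C\sqrt T~.
\end{equation}
Also, \eqref{eq:drift} implies $\E_t(t+1)^{-1/4}V_{t+1}\le t^{-1/4}V_t+Ct^{-5/4}$. By supermartingale convergence, almost surely
\begin{equation}
\label{eq:as}
V_t=O(t^{1/4}),\qquad\text{and so}\qquad F(\bx_t)\to0~.
\end{equation}

By \textbf{(H1)}, $\langle\bh_t,\bx_t-\bu\rangle\ge0$ for every $\bu\in K$. Hence, $\bh_t=0$ when $\bx_t$ is in the interior of $K$. Moreover, if $K$ contains the ball of radius $r$ around $\bu_0$, the choice $\bu=\bu_0+r\bh_t/\|\bh_t\|$ gives
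\begin{equation}
\label{eq:coco}
\|\bh_t\|^2\le L\langle\bh_t,\bx_t-\bu_0\rangle
\end{equation}
with $L=G/r$. In the smooth case, \eqref{eq:coco} holds for any $\bu_0\in K$ by cocoercivity of the gradient. This inequality is what rules out the behavior of Section~\ref{sec:neg}.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Suppose that $K$ is affine. Then $\bh_t$ and all subgradients of $f$ are orthogonal to $K$. So, $f$ is invariant under translations along $K$, and every $\bx_t$ projects onto $\bx^\dagger$. On the orthogonal complement, $f$ is convex with a unique minimizer. Hence, \eqref{eq:as} implies $\dist(\bx_t,K)\to0$.

In the other two cases, \eqref{eq:moments} and \eqref{eq:coco} give $\sum_{t\le T}\E\|\bg_t\|^2\le C\sqrt T$. Therefore, $\sum_tt^{-3/4}\|\bg_t\|^2$ and $\sum_tt^{-3/4}\E_t\|\bg_t\|^2$ are almost surely finite. Now take $\bu=\bx^\dagger$ and sum Lemma~\ref{lem:energy}:
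\begin{equation}
\label{eq:sum}
\sqrt{T+1}\,V_{T+1}\le V_1-2\sum_{t\le T}\langle\bg_t-\bar{\bh}_t,\bw_t-\bu\rangle+\sum_{t\le T}\frac{\|\bg_t\|^2}{\sqrt t}+\sum_{t\le T}\delta_t\left(\|\bu\|^2-\|\bw_{t+1}\|^2\right).
\end{equation}
By \eqref{eq:as}, the martingale $\sum_tt^{-1/2}\langle\bg_t-\bar{\bh}_t,\bw_t-\bu\rangle$ has summable conditional variances, so it converges almost surely. By Kronecker's lemma, the first two sums in \eqref{eq:sum} are $o(\sqrt T)$. It follows that $\bw_t$ and $\bx_t$ are bounded, and then \eqref{eq:as} gives $d_t:=\dist(\bx_t,K)\to0$.

For the last sum, use $\|\bu\|^2-\|\bw\|^2\le2\langle\bu,\bu-\bw\rangle$. Since $\bu$ is the projection of the origin onto $K$,
\[
\sum_{i=2}^{t}\langle\bu,\bu-\bw_i\rangle=t\langle\bu,\bu-\bx_t\rangle-\|\bu\|^2\le t\|\bu\|d_t~.
\]
We have $0\le\delta_t-\delta_{t+1}\le t^{-3/2}$. So, summation by parts bounds the last sum in \eqref{eq:sum} by
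\begin{equation}
\label{eq:abel}
C\Big(\sqrt T\,d_{T+1}+\sum_{t<T}\frac{d_{t+1}}{\sqrt t}\Big)=o(\sqrt T)~.
\end{equation}
Thus $V_t\to0$, so $\bw_t$ and its average $\bx_t$ converge to $\bx^\dagger$.

Under \textbf{(H3)}, \eqref{eq:moments} gives $\E d_t\le C/\sqrt t$. Then the left side of \eqref{eq:abel} and the second sum in \eqref{eq:sum} have expectation $O(\ln T)$, while the first sum has mean zero. So, $\E V_T=O(\ln T/\sqrt T)$, which implies both rates.
\end{proof}

We now prepare the proof of Theorem~\ref{thm:noise}. In the next three lemmas we assume \textbf{(H1)} and \textbf{(H2')}, and that $K$ contains the ball of radius $r$ around $\bu$. The pair $(\bx_t,\bw_t)$ is a time-inhomogeneous Markov chain. Let $P_t$ be its kernel at time $t$, and let $P_{t,T}=P_t\cdots P_{T-1}$. We also use the coordinates $(\bx,\bv)$, with $\bv=\bw-\bx$.

Let $\tau=\sigma^2/3$, and let $p(\bx,\bv)=p_1(\bx)p_2(\bv)$, where $p_1$ and $p_2$ are the densities of $\mathcal{N}(0,2\tau I)$ and $\mathcal{N}(0,\tau I)$. Let $\pi$ be $p$ conditioned on $\bx\in K$, so that its first marginal is $\pi_K$. Finally, set
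\[
q_t(\bx)=\exp\left(-\sqrt t\,F(\bx)/\tau\right),\qquad \epsilon_t=\int(q_t-\mathbf{1}_K)\,p_1~.
\]
By dominated convergence, $\epsilon_t$ decreases to zero. The key step is that $\pi$ is almost invariant, uniformly over the whole future.

\begin{lemma}
\label{lem:invariant}
For all $T\ge t\ge2$, we have $\|\pi P_{t,T}-\pi\|_1\le C(\epsilon_t+t^{-1/2})$. Under \textbf{(H3)}, $\epsilon_t\le Ct^{-1/2}$.
\end{lemma}
\begin{proof}
We will show that
\begin{equation}
\label{eq:onestep}
\|(q_tp)P_t-q_tp\|_1\le Ct^{-3/2}~.
\end{equation}
Markov kernels contract $\|\cdot\|_1$, and $\|q_tp-q_{t+1}p\|_1=\epsilon_t-\epsilon_{t+1}$. So, summing \eqref{eq:onestep} gives $\|(\mathbf{1}_Kp)P_{t,T}-\mathbf{1}_Kp\|_1\le2\epsilon_t+Ct^{-1/2}$, which is the first statement.

Split $P_t$ into the move $\bv\mapsto\bv-\bh_t/\sqrt t$ at fixed $\bx$, followed by the kernel $P_t^0$ of \eqref{eq:step} with $\bg_t=\bxi_t$.

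\emph{The subgradient.} The first move sends $q_tp$ to $q_t(\bx)p_1(\bx)\,\E\, p_2(\bv+\bh/\sqrt t)$, where $\bh=\bh(t,\bx,\zeta)$. We expand $p_2$ to first order, with a remainder of $L^1$ norm at most $C\|\bh\|^2/t$. For almost every $\bx$, we have $\E\bh=\nabla F(\bx)$ and $\nabla q_t=-\sqrt t\,q_t\nabla F/\tau$. Also, $\nabla p_2=-\bv p_2/\tau$. So, the expansion equals
\begin{equation}
\label{eq:expansion}
\big(q_t(\bx)+\langle\nabla q_t(\bx),\bv/t\rangle\big)\,p(\bx,\bv)~.
\end{equation}
By \eqref{eq:coco} and an integration by parts,
\begin{equation}
\label{eq:wall}
\int q_tp_1\,\E\|\bh\|^2\le L\int q_tp_1\langle\nabla F,\bx-\bu\rangle=\frac{L\tau}{\sqrt t}\int q_t\operatorname{div}\big((\bx-\bu)p_1\big)\le\frac{C}{\sqrt t}~.
\end{equation}
Hence, the total remainder is at most $Ct^{-3/2}$. By Lemma~\ref{lem:lines} in Appendix~\ref{sec:lines}, \eqref{eq:expansion} is in turn within $Ct^{-3/2}$ of $q_t(\bx+\bv/t)\,p(\bx,\bv)$.

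\emph{The change of position.} Under $P_t^0$, the new position is
\[
\bx'=\bx+\frac{\bv}{t}-\frac{\bxi_t}{(t+1)^{3/2}}+O\left(\frac{\|\bx\|+\|\bv\|}{t^2}\right).
\]
We use Lemma~\ref{lem:lines} for the noise term, and the fact that $q_t$ is $C\sqrt t$-Lipschitz for the last term. This gives $\int p\,\E|q_t(\bx')-q_t(\bx+\bv/t)|\le Ct^{-3/2}$. Therefore, $(q_tp)P_t$ is within $Ct^{-3/2}$ of the product $q_t\cdot(pP_t^0)$.

\emph{The noise.} Since $q_t\le1$, it remains to show that $\|pP_t^0-p\|_1\le Ct^{-3/2}$. Expand $p_2(\bv+\bxi_t/\sqrt t)$ to second order. The expansion depends only on the first two moments of $\bxi_t$, and the remainder is at most $C\,\E\|\bxi_t\|^3t^{-3/2}$ in $L^1$. So, we can assume that $\bxi_t$ is Gaussian. Then $p$ and $pP_t^0$ are centered Gaussians. Under $p$, per coordinate and in units of $\sigma^2$, we have $\operatorname{Var}x=\operatorname{Cov}(x,w)=\frac23$ and $\operatorname{Var}w=1$. After one step, with $\rho=\rho_t$,
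\[
\operatorname{Var}w'=1,\quad \operatorname{Cov}(x',w')=\tfrac23\rho^3+1-\rho^2,\quad \operatorname{Var}x'=\tfrac23\rho^4+\tfrac43\rho^3(1-\rho^2)+(1-\rho^2)^2~.
\]
The last two quantities are $\frac23+O(t^{-2})$. The covariance of $p$ is nonsingular, so the two Gaussians are at distance $O(t^{-2})$. This proves \eqref{eq:onestep}.

Under \textbf{(H3)}, $\E\|\bh\|^2\ge\|\nabla F\|^2\ge\mu^2$ almost everywhere outside $K$. So, \eqref{eq:wall} gives $\epsilon_t\le Ct^{-1/2}$.
\end{proof}

Next, we show that the chain forgets its past. Let $W_t=V_t+\|\bx_t-\bu\|^2$. By \eqref{eq:drift}, $\E_tV_T\le\sqrt{t/T}\,V_t+C_0$. Since $T\bx_T=t\bx_t+\sum_{i=t+1}^T\bw_i$, Jensen's inequality gives
\begin{equation}
\label{eq:lyap}
\E_tW_T\le3\sqrt{t/T}\,W_t+2C_0~.
\end{equation}
Set $M=16C_0$. The following lemma is proved in Appendix~\ref{sec:overlap}.

\begin{lemma}
\label{lem:overlap}
There are $\ell\ge36$, $t_0\ge2$ and $\eta>0$ with the following property. For every $t\ge t_0$ there is $t'\in[\ell t,2\ell t]$ such that two chains started at time $t$ from any states with $W_t\le M$ can be coupled to agree at time $t'$ with probability at least $\eta$.
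\end{lemma}

\begin{lemma}
\label{lem:forget}
There is $\kappa_0>0$ such that, for all $T\ge t\ge t_0$ and all probability measures $\nu,\nu'$,
\[
\|\nu P_{t,T}-\nu'P_{t,T}\|_1\le C\left(1+\E_\nu W_t+\E_{\nu'}W_t\right)(t/T)^{\kappa_0}~.
\]
\end{lemma}
\begin{proof}
We follow \citet{HairerM11}. Observe two chains at the times $t,t',(t')',\dots$, and couple each transition maximally. Let $U$ be the sum of their values of $W$. Define their distance as $0$ if they agree and $1+\beta U$ otherwise, where $\beta=\eta/(2M)$. By \eqref{eq:lyap}, the next value of $U$ has conditional mean at most $U/2+M/4$. Suppose that the chains disagree. If $U>M$, the next distance has mean at most
\[
1+\tfrac34\beta U\le\frac{1+3\beta M/4}{1+\beta M}\,(1+\beta U)~.
\]
If $U\le M$, it has mean at most $1-\eta+\beta M=1-\eta/2$, by Lemma~\ref{lem:overlap}. So, each transition contracts the expected distance by a fixed factor smaller than one. There are at least $\lfloor\ln(T/t)/\ln(2\ell)\rfloor$ transitions up to time $T$.
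\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $K$ have nonempty interior, and let $\nu_t$ be the law of $(\bx_t,\bw_t)$. By \eqref{eq:moments} and Jensen's inequality, $\E_{\nu_t}W_t\le2C_0$. If the state at time $t$ has law $\pi$, then $\bx_t\in K$, and so $F(\bx_{t-1})\le G\|\bv\|/(t-1)$. Hence, $\E_\pi W_t\le C$. By Lemmas~\ref{lem:invariant} and~\ref{lem:forget},
\[
\|\nu_T-\pi\|_1\le\|\nu_tP_{t,T}-\pi P_{t,T}\|_1+\|\pi P_{t,T}-\pi\|_1\le C\left((t/T)^{\kappa_0}+\epsilon_t+t^{-1/2}\right).
\]
Taking $t=\lceil\sqrt T\rceil$ proves the convergence, and also the rate under \textbf{(H3)}.

If $K$ is affine, then $\dist(\bx_T,K)\to0$ almost surely, as in the proof of Theorem~\ref{thm:proj}. The component of $\bx_T$ along $K$ is that of $-\sum_{i<T}\omega_i\bxi_i$, where $\omega_i=\frac1T\sum_{t=i+1}^Tt^{-1/2}\le2/\sqrt T$. We have $\sum_i\omega_i^2\to4\int_0^1(1-\sqrt z)^2dz=\frac23$, and Lindeberg's central limit theorem concludes the proof.
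\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
By \eqref{eq:as}, all the cluster points lie in $K$. By \eqref{eq:lyap}, the previous proof applies to the chain started from any state at any time. So, for an open ball $B$ that meets $K$, the probability of visiting $B$ infinitely often, given any finite past, is at least $\pi_K(B)>0$. By L\'evy's zero-one law, this event has probability one. It suffices to apply this to the balls with rational centers and radii.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have characterized the solution sets for which the iterates of FTRL-based SGDM always converge with exact subgradients. For these sets, we have identified the limit both without noise and with isotropic noise. In the first case the shrinking selects the minimizer closest to the initial point, and in the second it acts as a Gaussian prior.

Some questions remain open. Theorem~\ref{thm:neg} chooses the subgradients at the kinks adversarially, and we do not know if the failure survives a random initialization. Theorem~\ref{thm:noise} does not cover anisotropic or discrete noise, AdaGrad stepsizes, or the solution sets of Theorem~\ref{thm:neg}. Finally, our exponent $\kappa$ depends on the problem, and it would be interesting to know if it can be made universal.

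\appendix

\section{Lemma for the Proof of Lemma~\ref{lem:invariant}}
\label{sec:lines}

The function $q_t$ is steep and need not be differentiable. Still, its first order expansion is accurate on average.

\begin{lemma}
\label{lem:lines}
For all $\ba,\ba'\in\R^d$,
\begin{align*}
\int\big|q_t(\bx+\ba'+\ba)-q_t(\bx+\ba')\big|\,p_1(\bx)\,d\bx&\le C\|\ba\|,\\
\int\big|q_t(\bx+\ba)-q_t(\bx)-\langle\nabla q_t(\bx),\ba\rangle\big|\,p_1(\bx)\,d\bx&\le C\sqrt t\,\|\ba\|^2~.
\end{align*}
\end{lemma}
\begin{proof}
On any line, $q_t$ has the form $q=e^{-U}$, where $U\ge0$ is convex and $\Lambda$-Lipschitz, with $\Lambda=\sqrt t\,G/\tau$. So, $q$ is unimodal with values in $[0,1]$, and $\int|q'|\le2$. As measures, $q''=(U'^2-U'')q\le\Lambda|q'|$. Hence, the positive variation of $q'$ is at most $2\Lambda$. Since $|q'|\le\Lambda$, its total variation is at most $6\Lambda$. Therefore, for every $a\ge0$,
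\[
\int|q(z+a)-q(z)|\,dz\le2a,\qquad \int|q(z+a)-q(z)-aq'(z)|\,dz\le3\Lambda a^2~.
\]
Apply this on each line parallel to $\ba$, bounding $p_1$ by its maximum on that line. These maxima integrate to $(4\pi\tau)^{-1/2}$ over the orthogonal hyperplane.
\end{proof}

\section{Proof of Lemma~\ref{lem:overlap}}
\label{sec:overlap}

We steer the chain by replacing $\bxi_i$ with $\bxi_i+\ba_i$, where $\ba_i$ is a function of the states up to time $i$. By \textbf{(H2')}, the chain rule and data processing, the law $Q$ of the steered final state and the law $P$ of the original final state satisfy
\begin{equation}
\label{eq:kl}
\KL(Q\,\|\,P)\le J\,\E\sum_i\|\ba_i\|^2~.
\end{equation}
All expectations below refer to the steered chain. We first choose a large integer $\ell\ge36$, then a small $\theta\in(0,1)$, and then a large $t_0\ge2\ell$. Set $n=\ell t$, $k=\lceil\theta n\rceil$ and $t'=n+k$. Fix a state at time $t$ with $W_t\le M$.

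\emph{Reaching the interior.} For $t\le i<n$, take $\ba_i=\ell(\bw_i-\bu)/\sqrt i$. Then $\E_i\|\bg_i\|^2\le2(G^2+d\sigma^2)+2\|\ba_i\|^2$. Since $i\ge2\ell$, Lemma~\ref{lem:energy} gives
\[
\E_i\sqrt{i+1}\,V_{i+1}\le\sqrt i\,V_i-\frac{\ell}{\sqrt i}\|\bw_i-\bu\|^2+C_0\delta_i~.
\]
Summing, we obtain $\E V_n\le2M$ and $\sum_{i=t}^{n-1}\E\|\bw_i-\bu\|^2\le2Mn/\ell$. Hence, $\E\sum_{i<n}\|\ba_i\|^2\le2M\ell^2$, and Jensen's inequality gives $\E\|\bx_n-\bu\|^2\le5M/\ell$. For large $\ell$, Markov's inequality shows that with probability at least $\frac12$,
\begin{equation}
\label{eq:good}
\|\bx_n-\bu\|\le r/4,\qquad \|\bw_n-\bu\|^2\le8M~.
\end{equation}
If \eqref{eq:good} fails, we set all the later shifts to zero.

\emph{Joining a reference path.} Let $(\bx_i^0,\bw_i^0)$ start from $(\bu,\bu)$ at time $n$ and follow \eqref{eq:step} with $\bg_i=\bxi_i$. We have $\E\|\bw_i^0-\bu\|\le\|\bu\|+\sigma\sqrt d$ and
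\[
\max_{n\le i\le t'}\|\bx_i^0-\bu\|\le\frac1n\sum_{i=n+1}^{t'}\|\bw_i^0-\bu\|~.
\]
So, for small $\theta$, the event $\mathcal{E}$ that this maximum is at most $r/4$ has probability at least $\frac12$. The reference path is independent of the state at time $n$.

Given a state that satisfies \eqref{eq:good}, define for $0\le j\le k$
\[
\by_{n+j}=\Big(1-\frac jk\Big)(\bw_n-\bu)-\frac{6j(k-j)}{k^3-k}\Big(n(\bx_n-\bu)+\frac{k-1}{2}(\bw_n-\bu)\Big),
\]
and take $\ba_i=\sqrt i\,\by_i-\sqrt{i+1}\,\by_{i+1}$ for $n\le i<t'$. We have $\|\by_i\|\le C$ and $\|\by_{i+1}-\by_i\|\le C/n$, so $\sum_{i=n}^{t'-1}\|\ba_i\|^2\le C$. As long as the subgradients $\bh$ have vanished since time $n$, the steered chain satisfies
\[
\bw_i-\bw_i^0=\by_i,\qquad i(\bx_i-\bx_i^0)=n(\bx_n-\bu)+\sum_{j=n+1}^i\by_j~.
\]
The weights $6j(k-j)/(k^3-k)$ are nonnegative and sum to one, and $\sum_{j=1}^k(1-j/k)=\frac{k-1}{2}$. Thus, both differences vanish at $i=t'$, and for small $\theta$
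\[
\|\bx_i-\bx_i^0\|\le\|\bx_n-\bu\|+\frac kn\|\bw_n-\bu\|\le r/2~.
\]
On $\mathcal{E}$, it follows by induction that $\bx_i$ stays in the interior of $K$, where $\bh_i=0$. So, the steered chain ends at $(\bx_{t'}^0,\bw_{t'}^0)$.

We have shown that $Q\ge\chi$, where $\chi(\cdot)=\frac12\Pr[\mathcal{E},\ (\bx_{t'}^0,\bw_{t'}^0)\in\cdot\,]$. This measure has mass at least $\frac14$ and does not depend on the initial state. Moreover, \eqref{eq:kl} gives $\KL(Q\,\|\,P)\le C_1$, where $C_1$ depends neither on $t$ nor on the initial state.

\emph{Removing the steering.} Let $\lambda=16(C_1+1)$. Since $\E_Q(\ln\frac{dQ}{dP})_+\le C_1+1$, the set where $\frac{dQ}{dP}>e^\lambda$ has $Q$-measure at most $\frac1{16}$, and so $\chi$-measure at most $\frac1{16}$. Outside this set, $P\ge e^{-\lambda}\chi$. Given two initial states, remove both exceptional sets. The two original laws at time $t'$ then dominate a common measure of mass at least $\eta=e^{-\lambda}/8$, which gives the coupling. \qed

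\end{document}
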